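# Successive Convexification in Continuous Time: A Sharp Threshold for Strong Convergence under State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the whole sequence generated by the successive convexification algorithm SCvx converges for continuous-time optimal control problems. The problems have analytic data, control-affine dynamics, a strongly convex control cost, and hard state and control constraints. We prove the Łojasiewicz inequality in function space when the state constraints have order at most two and are active one at a time, under standard constraint qualifications. No second-order condition, strict complementarity or hypothesis on the number of junctions is needed. If SCvx has one feasible limit point of this kind and its penalty weight is large enough, its iterates converge in norm, with finite length and at least a polynomial rate. Both structural restrictions are sharp. With one constraint of order three, or two simultaneously active constraints of order two, there are polynomial problems on which SCvx accumulates on an entire circle from an open set of initial guesses.

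## 1. Introduction

The SCvx algorithm of Mao, Szmuk, Xu and Açıkmeşe [15] solves a non-convex optimal control problem through convex subproblems, safeguarded by an exact penalty and a trust region. Following [15], *weak convergence* means that all limit points are stationary, and *strong convergence* means that the whole sequence converges.

For discretized problems, [15] asserts strong convergence under an assumed Kurdyka–Łojasiewicz (KL) property, in the framework of [1, 3]. Luo, Elango and Açıkmeşe [14] found that proof incorrect. They recovered the conclusion at sharp minimizers and asked for weaker conditions. Proximal variants converge for tame problems in finite dimensions [17]. In continuous time, Bonalli, Lew and Pavone [6] obtain convergent subsequences for a related method, with state constraints moved into the cost.

In finite dimensions the KL property follows from analyticity [5]. In function space it does not. Simon's method [20] establishes it for control problems without inequality constraints [4, 19], but pointwise inequalities destroy the analytic structure on which that method depends. Colombo, Spolaor and Velichkov [9] overcome this for particular quadratic obstacle energies. Keep-out zones combined with nonlinear dynamics and actuator bounds, the setting for which SCvx was designed, lie outside these results.

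This paper makes three contributions.

First, it proves the Łojasiewicz inequality for such problems when the state constraints have order one or two and are met one at a time (Theorem 3.10). Disjoint analytic obstacles for a force-controlled vehicle are the main example. Control constraints may be active, and may switch, during contact. The key step is a locally uniform bound on the number of junctions of extremals. It extends Sussmann's bound for piecewise analytic vector fields [21]. Finiteness of junctions is usually a hypothesis in the theory of state constraints [7]. It is known for geodesics around an analytic obstacle [2] and for a double integrator avoiding a ball [13].

Second, it deduces strong convergence of SCvx with its original acceptance and radius rules (Theorem 3.11). The limit may be degenerate and need not be isolated.

Third, it shows that both conclusions fail as soon as either structural restriction is relaxed (Theorem 4.2). Chattering extremals oscillate periodically in the logarithm of time. We convert this oscillation into a spiral valley, similar to the smooth non-analytic examples of [16, 1], although all our data are polynomial.

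Section 2 sets up the problem and the algorithm. Section 3 proves the positive results, Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. Successive Convexification

### 2.1. Problem Formulation

Fix waypoint times $0=\tau_0<\tau_1<\dots<\tau_N=T$.

**Problem 2.1 (Non-Convex Optimal Control Problem).** Minimize
$$C(x,u):=\int_0^T\big(\ell(u)+g(x)\big)\,dt+\phi\big(x(\tau_1),\dots,x(\tau_N)\big)$$
subject to
$$\dot x=f(x,u):=f_0(x)+B(x)u,\qquad s_j(x(t))\le0\quad(1\le j\le n_s),$$
$$u(t)\in U,\qquad x(0)=x_0,\qquad x(T)\in X_f .$$

The following assumption is in force throughout.

**Assumption 2.2 (Analytic Data).** The maps $f_0,B,\ell,g,\phi,s_j$ are real analytic, and $X_f$ is closed, convex and semialgebraic. The set $U=\{u:h_i(u)\le0\ \forall i\}$ is compact. The finitely many $h_i$ are convex, and analytic near the points of $U$ where they vanish. At each point of $U$ the active gradients $\nabla h_i$ are linearly independent, and $\nabla^2\ell\succeq\nu I$ with $\nu>0$.

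### 2.2. The SCvx Algorithm

Write $z=(x,u)\in H^1\times L^2$, with Hilbert norm $\|\cdot\|$. Let $\mathcal D$ be the closed convex set defined by $u(t)\in U$ and the boundary conditions. On $\mathcal D$ put
$$P(z):=\|\dot x-f(x,u)\|_{L^2}+\max_{j,t}s_j(x(t))_+,\qquad J:=C+\lambda P. \tag{2.1}$$
A point of $\mathcal D$ is *feasible* if $P(z)=0$.

The convex model $L(z;z')$ is obtained from $J(z')$ by linearizing $g,\phi,f,s_j$ at $z$ and keeping $\ell$. Its two penalized residuals are the virtual control and the virtual buffer. On bounded subsets of $\mathcal D$, Taylor's formula gives
$$|J(z')-L(z;z')|\lesssim\|x'-x\|_\infty\|z'-z\|\lesssim\|z'-z\|^2. \tag{2.2}$$
Here and below, $\lesssim$ and $O(\cdot)$ hide constants that are uniform over the points or curves under discussion.

**Algorithm 2.1 (SCvx).** Choose $z^1\in\mathcal D$, $\lambda>0$, $r^1\ge r_l>0$, $0<\rho_0<\rho_1<\rho_2<1$ and $\alpha,\beta>1$.

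1. Let $d^k$ minimize $L(z^k;z^k+d)$ subject to $z^k+d\in\mathcal D$ and $\|d\|\le r^k$.
2. Put $\Delta L^k=J(z^k)-L(z^k;z^k+d^k)$ and $\Delta J^k=J(z^k)-J(z^k+d^k)$. Stop if $\Delta L^k=0$. Otherwise let $\rho^k=\Delta J^k/\Delta L^k$.
3. If $\rho^k<\rho_0$, divide $r^k$ by $\alpha$ and return to step 1. Otherwise set $z^{k+1}=z^k+d^k$. Take $r^{k+1}$ equal to $r^k/\alpha$, $r^k$ or $\beta r^k$ according as $\rho^k<\rho_1$, $\rho_1\le\rho^k<\rho_2$ or $\rho^k\ge\rho_2$. Raise it to $r_l$ if necessary, and continue with $k+1$.

We measure stationarity by
$$\chi(z):=\max_{z'\in\mathcal D}\Big\{J(z)-L(z;z')-\tfrac12\|z'-z\|^2\Big\}\ge0, \tag{2.3}$$
and call $z$ *stationary* if $\chi(z)=0$. By (2.2), $J$ and $L(z;\cdot)$, restricted to $\mathcal D$, have the same Fréchet subdifferential at $z$. Hence $\chi(z)\le\frac12\operatorname{dist}(0,\partial J(z))^2$. Testing (2.3) with $z+\vartheta(z'-z)$, $0<\vartheta<1$, gives
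$$L(z;z')\ge J(z)-\frac{\chi(z)}\vartheta+\frac\nu2(1-\vartheta)\|u'-u\|_{L^2}^2-\frac\vartheta2\|z'-z\|^2. \tag{2.4}$$

A feasible stationary point minimizes its own convex model. The subdifferential sum rule then gives $p\in L^2$ and measures $\mu_j\ge0$ carried by $\{s_j(x)=0\}$, all of norm at most $\lambda$, such that between waypoints
$$dp=-(f_x^Tp+\nabla g)\,dt-\sum_j\nabla s_j\,d\mu_j,\qquad u=\pi(-B^Tp), \tag{2.5}$$
where $\pi(v):=\arg\min_{u\in U}\{\ell(u)-v\cdot u\}$. A feasible point satisfying (2.5) is an *extremal*.

The control of an extremal has bounded variation and is continuous between waypoints. Indeed, its jump $[u]$ at such a time $t$ satisfies $\nu|[u]|^2\le\sum_j\mu_j(\{t\})[\frac d{dt}s_j(x)]\le0$.

### 2.3. Comparison with the Discrete-Time Method

The acceptance and radius rules are those of [15], and no proximal term is added. The differences are the function-space norms in (2.1) and the strong convexity of $\ell$. The latter supplies the sufficient-decrease estimate whose absence was identified in [14]. Minimum-fuel costs are therefore covered only after regularization.

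## 3. Global Convergence

The algorithm stops only at stationary points, so we consider infinite sequences. The symbols $d^k$, $r^k$ and $\Delta L^k$ refer to accepted steps.

### 3.1. Weak Convergence

**Lemma 3.1.** Each succession involves finitely many rejections. For $z^k$ in a bounded set, $\chi(z^k)\lesssim\Delta L^k(1+\Delta L^k)$.

*Proof.* Let $D(r)$ be the predicted decrease at radius $r$. It is concave and nondecreasing, with $D(0)=0$. By (2.2), rejection at a bounded radius $r$ implies $D(r)\lesssim r^2$. Unless $D\equiv0$, this fails for small $r$.

By concavity,
$$\chi(z^k)=\sup_r\{D(r)-r^2/2\}\le D(r^k)\max\{1,D(r^k)/(r^k)^2\}.$$
This proves the claim when $r^k\ge r_l$. Otherwise the radius $\alpha r^k$ was rejected, so $D(r^k)\lesssim(r^k)^2$. ∎

**Theorem 3.2 (Global Weak Convergence).** If $\{z^k\}$ is bounded, it is relatively compact in norm and all its limit points are stationary.

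Boundedness is automatic if $f$ grows at most linearly in $x$ and $g,\phi$ are bounded below.

*Proof.* We have $\sum\Delta L^k<\infty$, so $\chi(z^k)\to0$. Pass to a subsequence with $z^k\rightharpoonup\bar z$. Then $x^k\to\bar x$ uniformly, the defects $\dot x^k-f(x^k,u^k)$ converge weakly to that of $\bar z$, and $J(\bar z)\le\liminf J(z^k)$.

By (2.2), $L(z^k;\bar z)\to J(\bar z)$. Letting $k\to\infty$ and then $\vartheta\to0$ in (2.4) gives
$$J(\bar z)\ge\limsup\big(J(z^k)+\tfrac\nu2\|u^k-\bar u\|_{L^2}^2\big).$$
Thus $u^k\to\bar u$ and $J(z^k)\to J(\bar z)$. The norms of the defects therefore converge, so the defects converge strongly, and $z^k\to\bar z$. Finally, $\chi$ is lower semicontinuous, being a supremum of continuous functions. ∎

**Definition 3.3 (Qualification).** A feasible point $\bar z$ is *qualified* if Robinson's condition holds: with $\Gamma(z)=(\dot x-f(x,u),s(x))$, the set
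$$\Gamma(\bar z)+\Gamma'(\bar z)(\mathcal D-\bar z)+\{0\}\times C([0,T];\mathbb R^{n_s}_+)$$
is a neighborhood of zero in $L^2\times C([0,T];\mathbb R^{n_s})$.

We use Robinson's stability theorem [8, Theorem 2.87]. It says that near a qualified point, the distance to the feasible set is at most a constant times the constraint violation. This holds uniformly for small $C^1$ perturbations of the constraint map, in particular for its linearizations at nearby points.

**Lemma 3.4 (Exactness and Sufficient Decrease).** Let $\bar z$ be qualified. There are $\bar\lambda(\bar z)$ and a neighborhood of $\bar z$ in $\mathcal D$ on which the following hold for $\lambda>\bar\lambda(\bar z)$.

1. There is a feasible $\hat z$ with $\|\hat z-z\|\lesssim P(z)$ and $J(\hat z)+P(z)\le J(z)$.
2. $P(z)\lesssim\chi(z)$.
3. At any radius, each solution $d$ of the subproblem at $z$ satisfies $\|d\|^2\lesssim\Delta L\lesssim1$.

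*Proof.* The stability theorem gives a feasible $\hat z$, and a point $z^\flat\in\mathcal D$ satisfying the constraints linearized at $z$, both within $\kappa P(z)$ of $z$. Let $\Lambda$ be a Lipschitz constant for $C$ near $\bar z$ and for its convex models on $\mathcal D$. Neither constant depends on $\lambda$. For $\lambda\ge\Lambda\kappa+1$ we obtain (1) and
$$L(z;z^\flat)\le J(z)-P(z).$$
Hence $\chi\ge P-\kappa^2P^2/2$, which proves (2).

For (3), write $d=(d_x,w)$ and let $v$ be the virtual control of the step. Gronwall's inequality gives
$$\|d\|\le K_1(\|w\|+\|v\|+P(z)),$$
with $K_1$ independent of $\lambda$. Since $\Delta L\ge0$, we also have $\lambda\|v\|\le\lambda P(z)+\Lambda\|d\|$. For $\lambda\ge2\Lambda K_1$ it follows that $\|d\|\lesssim\|w\|+P(z)\lesssim1$, and so $\Delta L\lesssim1$.

Strong convexity gives $\Delta L\ge\frac\nu2\|w\|^2$. Moving toward $z^\flat$ gives $\Delta L\ge\min\{P(z),r/\kappa\}$. Since also $\|d\|\le r$,
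$$\|d\|\lesssim\|w\|+\min\{P(z),r\}\lesssim\sqrt{\Delta L}.\qquad∎$$

### 3.2. Structure of Nearby Extremals

For a state constraint put $y_0=-s_j$ and $y_1=\nabla y_0\cdot f$. It has *order* $q=1$ at a point if $\partial_uy_1\ne0$ there. It has order $q=2$ if $\partial_uy_1\equiv0$ nearby and $y_2=\nabla y_1\cdot f$ has $\partial_uy_2\ne0$. Higher orders are defined in the same way. Write $b(x)=\partial_uy_q$.

**Definition 3.5 (Regularity).** A qualified extremal $\bar z$ is *regular* if, at every time $t$ at which a state constraint is active:

- **(R1)** only one state constraint is active;
- **(R2)** its order is one or two;
- **(R3)** $b(\bar x(t))$ is not in the span of the active gradients $\nabla h_i(\bar u(t))$.

At a waypoint, (R3) refers to both one-sided values of $\bar u$. It is the usual linear independence condition [7], and is automatic where the control is unsaturated.

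We need three lemmas. Call a vector function on an interval *$\varepsilon$-straight* if it is identically zero, or if it is nowhere zero and its unit direction has oscillation at most $\varepsilon$. The first lemma adapts the classical Noetherian method of counting zeros to approximate integral curves.

**Lemma 3.6.** Let a vector field $Z$ and a vector function $a$ be analytic near a compact set $\mathcal B$, and let $K,n,\varepsilon>0$ be given, with $n$ an integer. There are $\delta_0$ and $M$ with the following property.

Let $t_1<\dots<t_M\le t_1+\delta_0$, let $I_i=[t_i,t_{i+1}]$, and let $I_i'$ be the middle third of $I_i$. Suppose that a Lipschitz curve $\zeta$ in $\mathcal B$ satisfies
$$|\dot\zeta-Z(\zeta)|\le K|a(\zeta)|+K\mathbf 1_{I_i'}\max_{I_i}|a(\zeta)|\quad\text{a.e. on each }I_i. \tag{3.1}$$
Then $a(\zeta)$ is $\varepsilon$-straight on some $[t_i,t_{i+n}]$.

*Proof.* Let $a_j=Z^ja$ be the Lie derivatives. Rings of analytic germs are Noetherian, so near each point some $a_{d+1}$ is an analytic linear combination of the components of $a_0,\dots,a_d$. Differentiation gives the same for all larger $d$. By compactness, one $d$ satisfies $|a_{d+1}|\lesssim\sum_{j\le d}|a_j|$ on $\mathcal B$.

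Fix a center $t_*\in\{t_1,\dots,t_M\}$, and put
$$\bar a_j=a_j(\zeta(t_*))/j!,\qquad \mathsf p(t)=\sum_{j\le d}\bar a_j(t-t_*)^j,\qquad \varrho(\delta)=\max_{j\le d}|\bar a_j|\delta^j .$$
We claim that
$$|a(\zeta(t))-\mathsf p(t)|\lesssim|t-t_*|\,\varrho(|t-t_*|). \tag{3.2}$$

Take the segment from $t_*$ to $t$. If it meets the middle third of the last $I_i$ that it enters, extend it to the far end of that interval. The resulting segment $I$ has length $\delta\le3|t-t_*|$, and $|\dot\zeta-Z(\zeta)|\le2K\max_I|a(\zeta)|$ on $I$.

Let $\Theta=\max_{j\le d}\delta^j\max_I|a_j(\zeta)|$. The derivative of $a_j(\zeta)$ is $a_{j+1}(\zeta)+O(\Theta)$ for $j<d$, and is $O(\delta^{-d}\Theta)$ for $j=d$. Integrating from $j=d$ downward gives $a_j(\zeta)-\mathsf p^{(j)}=O(\delta^{1-j}\Theta)$. Hence $\Theta\lesssim\varrho(\delta)+\delta\Theta$, and (3.2) follows for small $\delta_0$.

If $\mathsf p=0$, we are done. Otherwise call $\delta>0$ *good* if one term $|\bar a_j|\delta^j$ exceeds all the others by a large factor depending on $d$ and $\varepsilon$. The remaining values of $\delta$ are covered by $D=D(d,\varepsilon)$ dyadic intervals $[2^i,2^{i+1})$. By (3.2), for small $\delta_0$, $a(\zeta)$ is $\varepsilon$-straight on any time interval whose distances from $t_*$ are all good.

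Suppose the conclusion fails. Then, for every center, the nonzero distances $|t_i-t_*|$ occupy at most $D'=D+2n(D+1)$ dyadic intervals.

On the other hand, start with $E_0=\{t_1,\dots,t_M\}$. Choose $E_{k+1}\subset E_k$ with at least one eighth of its points and at most one eighth of its diameter. After at least $\log_8M$ steps we reach a singleton $\{t_*\}$. Each earlier $E_k$ contains a point whose distance from $t_*$ lies between $\frac12\operatorname{diam}E_k$ and $\operatorname{diam}E_k$. These distances belong to distinct dyadic intervals. Taking $M>8^{D'}$ gives a contradiction. ∎

A continuous map $F$ on a compact convex set is *piecewise analytic* if it agrees at each point with one of finitely many maps $F_i$ that are analytic near the set. Such a map is Lipschitz [12]. A subfamily $\mathcal F$ of the pieces *suffices* along a curve if $F$ agrees with a member of $\mathcal F$ at every point of the curve. Put $\sigma_{\mathcal F}=(F_i-F_j)_{i,j\in\mathcal F}$. We use the following observation.

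**(S)** *Suppose $\mathcal F$ has $k\ge2$ members and suffices along a continuous curve. If $\sigma_{\mathcal F}$ is $\varepsilon$-straight along the curve with $\varepsilon<k^{-2}$, then a proper subfamily suffices.*

This is clear if $\sigma_{\mathcal F}\equiv0$. Otherwise, at the initial time, the points $F_i/|\sigma_{\mathcal F}|$ have diameter at least $1/k$. They therefore split into two groups at distance at least $k^{-2}$. The groups remain disjoint at all times, so by continuity $F$ stays in one of them.

The next lemma is a case of Sussmann's theorem [21]. We include a short proof.

**Lemma 3.7.** Let $F=(X,o)$ be piecewise analytic on $\mathcal B$. Every solution of $\dot\zeta=X(\zeta)$ in $\mathcal B$, on a sufficiently short interval, splits into a uniformly bounded number of arcs along each of which one piece suffices.

*Proof.* We use induction on the size of a sufficient family $\mathcal F$. Call a closed interval *reducible* if a proper subfamily suffices on it. For a member $X_1$ of $\mathcal F$ we have $|\dot\zeta-X_1(\zeta)|\le|\sigma_{\mathcal F}(\zeta)|$. By Lemma 3.6 and (S), a partition into irreducible intervals has fewer than $M$ members.

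If the whole interval is irreducible, choose such a partition with as many members as possible. In a member $[t',t'']$, let $t_0$ be the largest time for which $[t',t_0]$ is reducible. By maximality of the partition, $[t,t'']$ is reducible for all $t>t_0$. By continuity, so is $[t_0,t'']$. We obtain at most $2M$ reducible intervals, and the induction applies. ∎

The third lemma bounds the number of contacts. Only here is the bound on the order used in an essential way.

**Lemma 3.8.** Let $q\in\{1,2\}$ and $K\ge1$, and let $(Z,\Omega)$ be piecewise analytic on a closed ball, with $\Omega$ scalar. On a sufficiently short interval, suppose that:

- $\zeta$ is a Lipschitz curve in the concentric ball of half the radius;
- $y\ge0$ is of class $C^q$;
- $m$ is continuous, and $m^{(q)}$ is a nonnegative measure carried by $\{y=0\}$;
- for some function $\kappa(t)\in[1/K,K]$,
$$|\dot\zeta-Z(\zeta)|\le K|y^{(q)}|,\qquad(-1)^qy^{(q)}=\kappa(t)\big(m-\Omega(\zeta)\big). \tag{3.3}$$

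Then the number of components of $\{y>0\}$ is bounded in terms of $Z,\Omega,K$ only.

*Proof.* A *block* is a compact interval $I$, interior to the time domain, such that $y\not\equiv0$ on $I$ and $y$ vanishes at both ends and at some interior point $t_c$. Put $Y_I=\int_I|y^{(q)}|>0$. It is enough to bound the length of a chain of adjacent blocks. At interior zeros of $y$ we have $\dot y=0$, and also $\ddot y\ge0$ if $q=2$.

*Step 1.* Suppose $|\Omega(\zeta)-\omega|\le E$ on a block, where $\omega\in C^q$ and $\omega^{(q)}$ does not change sign. We claim that
$$Y_I\lesssim|I|E. \tag{3.4}$$
Put $G=m-\omega$. We have $\int_Iy^{(q)}=0$, and $y^{(q)}=0$ almost everywhere on $\{y=0\}$. By (3.3), it is therefore enough to show $G\ge-O(E)$ on $\{y>0\}$.

If $q=1$, then on each component of $\{y>0\}$ the function $G$ is monotone, and $|G|\le E$ at both ends.

If $q=2$ and $\omega$ is convex, then on each component $G$ is concave, and $G\ge-E$ at both ends.

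If $q=2$ and $\omega$ is concave, then $G$ is convex on $I$. Since $\ddot y$ has a zero on each side of $t_c$ and $\ddot y(t_c)\ge0$, we get $|G(t_c)|\le E$. Suppose $G(t')=-H<0$ with $t'\ne t_c$. At the point $t_c+\vartheta(t'-t_c)$, convexity gives $\ddot y\le2KE-\vartheta H/K$. Integrating twice,
$$0\le y(t')\le(t'-t_c)^2\big(KE-H/(6K)\big).$$
Thus $H\le6K^2E$, and (3.4) is proved.

*Step 2.* On each block, take the two integral curves of $Z$ that agree with $\zeta$ at the two endpoints. By Gronwall's inequality they stay within $O(Y_I)$ of $\zeta$. Follow the first on the left third and the second on the right third, and blend them with a linear cutoff on the middle third. This gives a Lipschitz curve $\tilde\zeta$ on the whole chain, with
$$|\tilde\zeta-\zeta|\lesssim Y_I,\qquad|\dot{\tilde\zeta}-Z(\tilde\zeta)|\lesssim\mathbf 1_{I'}Y_I/|I|\quad\text{on each block }I. \tag{3.5}$$

Suppose that $\mathcal F$ suffices along $\tilde\zeta$ on a chain. Choose a member $(Z_1,\Omega_1)$ and put
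$$A=Z_1^q\Omega_1,\qquad\Sigma_I=\max_I|\sigma_{\mathcal F}(\tilde\zeta)|.$$
The integral curve $\zeta_1$ of $Z_1$ that agrees with $\zeta$ at the left end of $I$ stays within $O(\Sigma_I+Y_I)$ of both $\zeta$ and $\tilde\zeta$. The $q$th derivative of $\Omega_1(\zeta_1)$ is $A(\zeta_1)$. Hence $\Omega(\zeta)=\omega+O(\Sigma_I+Y_I)$ for a function $\omega$ with $\omega^{(q)}=A(\tilde\zeta)$.

Apply (3.4) and absorb the term $|I|Y_I$. This gives
$$Y_I\lesssim|I|\Sigma_I\quad\text{if }A(\tilde\zeta)\text{ does not change sign on }I. \tag{3.6}$$
Replacing $\omega$ by its Taylor polynomial of degree $q-1$ gives, on every block,
$$Y_I\lesssim|I|\big(\Sigma_I+\max_I|A(\tilde\zeta)|\big). \tag{3.7}$$

*Step 3.* By (3.5) and (3.7), Lemma 3.6 applies to $\tilde\zeta$, $Z_1$ and $a=(\sigma_{\mathcal F},A)$. Every sufficiently long chain thus contains a subchain of prescribed length on which $a$ is $\varepsilon$-straight.

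If $\mathcal F$ has one member, then $\sigma_{\mathcal F}=0$, so $A$ does not change sign on this subchain. Then (3.6) gives $Y_I=0$, which is impossible. Chains with one sufficient piece therefore have bounded length.

For larger $\mathcal F$ there are two cases. If $A$ changes sign on the subchain, then $|A|\le\varepsilon|a|$ throughout it, so $\sigma_{\mathcal F}$ is $O(\varepsilon)$-straight. If $A$ does not change sign, (3.5) and (3.6) allow a second application of Lemma 3.6, now with $a=\sigma_{\mathcal F}$. In both cases (S) gives a subchain of prescribed length on which a proper subfamily suffices. Induction on the size of $\mathcal F$ completes the proof. ∎

A *tilted extremal* is a feasible point satisfying (2.5) with $\nabla g(x)$ replaced by $\nabla g(x)+c(t)$, where $c$ is a vector polynomial.

**Theorem 3.9 (Uniformly Finite Structure).** Let $\bar z$ be regular. Fix bounds on the degree and coefficients of $c$, on $\|p\|_{L^2}$, and on the masses of the $\mu_j$. There are $\varepsilon>0$, $n$, and finitely many pairs $(X_i,o_i)$, each analytic near a compact set, with the following property. Every tilted extremal within these bounds and with $\|z-\bar z\|\le\varepsilon$ is a concatenation of at most $n$ arcs $(x,u)=o_i(\zeta)$, where $\dot\zeta=X_i(\zeta)$ in the corresponding compact set.

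*Proof.* *Step 1: reduction.* Divide $[0,T]$ into finitely many closed intervals $I$ without interior waypoints. We can arrange that on each $I$ at most one state constraint is ever active for $z$ near $\bar z$, and that (R2) and (R3) hold for it along all of $\bar z|_I$.

Let $y=y_0(x)$, and let $m$ be a $q$-fold primitive of the multiplier on the interior of $I$, with zero initial data. Introduce the classical alternative adjoint (see [7]):
$$\psi=p-m\nabla y_0\quad(q=1),\qquad\psi=p-\dot m\nabla y_0+m\nabla y_1\quad(q=2).$$
Substitution into the tilted equations (2.5) gives
$$\dot\psi=-f_x^T\psi-\nabla g-c+(-1)^qm\,\partial_xy_q,\qquad u=\pi\big(-B^T\psi+(-1)^qm\,b\big).$$
Let $\zeta$ consist of $x$, $\psi$, $t$ and the coefficients of $c$. These equations have the form
$$\dot\zeta=X(\zeta,m),\qquad u=\hat u(\zeta,m),\qquad(-1)^qy^{(q)}=\eta(\zeta,m).$$
The quantities $\zeta,\dot\zeta,m$, and $\dot m$ when $q=2$, are uniformly bounded. Since $\pi$ is monotone, $\eta$ is nondecreasing in $m$. If no constraint can be active on $I$, take $m=0$ and omit the statements about $\eta$ below.

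*Step 2: local form.* Fix $\bar v$. Consider the sets $S$ of control constraints that are active at $\pi(\bar v)$ and include all those with positive multiplier. Imposing the constraints in $S$ as equalities gives an analytic map $\pi_S$, by the implicit function theorem. Near $\bar v$, $\pi$ is a continuous selection of these maps. Each $D\pi_S(\bar v)$ is positive semidefinite, with kernel spanned by the $\nabla h_i$, $i\in S$.

Let $\mathcal K$ be the compact set of $(\zeta,m)$ that obey the bounds of Step 1 and satisfy $t\in I$ and $(x,\hat u(\zeta,m))=(\bar x(t),\bar u(t))$. At a point of $\mathcal K$, (R3) shows that each piece of $\eta$ has $\partial_m\eta_S=b^TD\pi_Sb>0$.

Each such point therefore has a neighborhood on which $(X,\hat u)$ is piecewise analytic and the difference quotients of $\eta$ in $m$ lie in some $[1/K,K]$. We may also arrange that either $\eta$ has no zero there, or its zero set is a graph $m=\Omega(\zeta)$. In the latter case, the implicit function theorem applied to each piece shows that
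$$\Omega,\qquad Z:=X(\cdot,\Omega),\qquad\hat u(\cdot,\Omega)$$
are jointly piecewise analytic, and (3.3) holds.

*Step 3: staying in these neighborhoods.* While $(\zeta,m)$ is in such a neighborhood, $m$ is uniformly Lipschitz. This is clear for $q=2$. For $q=1$, a jump of $m$ that starts or ends in the neighborhood would give $\dot y(t+)<\dot y(t-)$ at a zero of $y\ge0$, which is impossible. So $m$ is continuous, locally constant where $y>0$, and equal to $\Omega(\zeta)$ where $y=0$.

By compactness there is $\delta>0$ with the following property. An extremal that is close enough to $\mathcal K$ at some time stays well inside one of finitely many such neighborhoods at all times in the interior of $I$ within distance $\delta$. If $\varepsilon$ is small, every interval of length $\delta$ contains such a time, because $u$ is close to $\bar u$ in $L^2$ and $x$ is uniformly close to $\bar x$.

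*Step 4: counting.* Shrink $\delta$ so that Lemmas 3.7 and 3.8 apply. On each interval of length $\delta$, Lemma 3.8 bounds the number of components of $\{y>0\}$. If $\eta$ has no zero, Rolle's theorem does so instead.

On these components $m^{(q)}=0$, so $(\zeta,m)$, together with $\dot m$ if $q=2$, solves a piecewise analytic differential equation. On the complementary intervals $m=\Omega(\zeta)$ and $\dot\zeta=Z(\zeta)$. Lemma 3.7, with output $(x,u)$, finishes the proof. ∎

### 3.3. Strong Convergence

We use two facts from tame geometry.

- A set defined by a first-order formula in polynomials and analytic functions restricted to compact boxes is subanalytic [10].
- If $W$ is continuous and subanalytic near a critical point $\bar\xi$, there is $\theta\in[\frac12,1)$ such that $|W(\xi)-W(\bar\xi)|^\theta\lesssim|\xi^*|$ for all $\xi$ near $\bar\xi$ and all limiting subgradients $\xi^*$ at $\xi$ [5, Theorem 3.1].

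**Theorem 3.10 (Łojasiewicz Inequality).** Let $\bar z$ be a regular stationary point, and let $\lambda>\bar\lambda(\bar z)$. There is $\theta\in[\frac12,1)$ such that, for all $z\in\mathcal D$ near $\bar z$, feasible or not,
$$|J(z)-J(\bar z)|^{\theta}\lesssim\sqrt{\chi(z)}\le\operatorname{dist}(0,\partial J(z)). \tag{3.8}$$

*Proof.* *Step 1: reduction to finite dimensions.* Let $z$ be near $\bar z$, and let $z'$ be feasible with $\|z'-\bar z\|\le1$. By Gronwall's inequality, $\|z'-z\|\lesssim\|u'-u\|_{L^2}+P(z)$. Use (2.4) with a small fixed $\vartheta$, together with (2.2) and Lemma 3.4(2). For some $c_0,K>0$ this gives
$$J(z')\ge J(z)-K\chi(z)+2c_0\|z'-z\|^2-K\|x'-x\|_\infty^2 .$$

Let $\Pi$ be the $L^2$ projection onto vector polynomials of degree at most $D$. For large $D$ and $M$,
$$K\|x\|_\infty^2\le c_0\|x\|_{H^1}^2+M|\Pi x|^2\quad\text{for all }x\in H^1 .$$
Otherwise, compactness of the embedding of $H^1$ into $C$ would produce a nonzero continuous function with all moments zero. Therefore
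$$J(z')+M|\Pi(x'-x)|^2\ge J(z)-K\chi(z)+c_0\|z'-z\|^2. \tag{3.9}$$

For $\xi$ in the range of $\Pi$, define
$$W(\xi)=\min\big\{C(z')+M|\Pi x'-\xi|^2:\ z'\text{ feasible},\ \|z'-\bar z\|\le1\big\}.$$
The minimum is attained, by weak compactness. Let $z_\xi$ be any minimizer. Testing with $\hat z$ from Lemma 3.4 gives
$$W(\xi)\le J(z)+O(\chi(z))+2M|\xi-\Pi x|^2.$$
Comparison with (3.9) yields
$$\|z_\xi-z\|^2\lesssim\chi(z)+|\xi-\Pi x|^2,\qquad|W(\Pi x)-J(z)|\lesssim\chi(z). \tag{3.10}$$
Moreover,
$$W(\xi')-W(\xi)\le2M|\Pi x_\xi-\xi|\,|\xi'-\xi|+M|\xi'-\xi|^2.$$
So $W$ has Lipschitz constant $O(\sqrt{\chi(z)}+\varrho)$ on the ball of radius $\varrho$ about $\Pi x$. Its limiting subgradients at $\Pi x$ therefore exist and have norm $O(\sqrt{\chi(z)})$.

Taking $z=\bar z$ and $\bar\xi=\Pi\bar x$, we find that $\bar\xi$ is critical, $W(\bar\xi)=J(\bar z)$, and $\|z_\xi-\bar z\|\lesssim|\xi-\bar\xi|$.

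*Step 2: $W$ is subanalytic near $\bar\xi$.* The term $M|\Pi x-\xi|^2$ has a small Lipschitz constant near $(\bar z,\bar\xi)$. By Lemma 3.4(1), $z_\xi$ is therefore a local minimizer of $J+M|\Pi x-\xi|^2$ on $\mathcal D$. As in (2.5), it is a tilted extremal, with $c=2M(\Pi x_\xi-\xi)$ and multipliers bounded by $\lambda$. Theorem 3.9 applies to all these points, including $z_{\bar\xi}=\bar z$.

After subdividing, we may assume that the arcs are short enough for each flow to be analytic in its duration and initial point, on a neighborhood of their compact range. All concatenations of boundedly many such arcs are described by finitely many real parameters. Integrals of analytic functions along arcs depend analytically on these parameters.

Feasibility, the values $C(z')$ and $\Pi x'$, and the condition $\|z'-\bar z\|\le1$ are thus given by first-order formulas of the stated kind. For the last condition, integrate over a common refinement of the arcs of $z'$ and $\bar z$. Restricting the minimization to these concatenations does not change $W$ near $\bar\xi$. Hence $W$ is subanalytic there.

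*Step 3.* The finite-dimensional inequality and (3.10) give
$$|J(z)-J(\bar z)|\le|W(\Pi x)-W(\bar\xi)|+O(\chi(z))\lesssim\chi(z)^{1/(2\theta)}.\qquad∎$$

**Theorem 3.11 (Global Strong Convergence).** Let Algorithm 2.1, started anywhere in $\mathcal D$, generate a bounded sequence. Suppose that one of its limit points $\bar z$ is feasible and regular, and that $\lambda>\bar\lambda(\bar z)$. Then
$$\sum_k\|z^{k+1}-z^k\|<\infty,\qquad z^k\to\bar z\ \text{ in }H^1\times L^2.$$
The convergence is geometric if $\theta=\frac12$ in (3.8). Otherwise $\|z^k-\bar z\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.

*Proof.* We follow the length argument of [1]. By Theorem 3.2, $\bar z$ is stationary. The numbers $e_k=J(z^k)-J(\bar z)$ decrease strictly to zero. When $z^k$ is near $\bar z$, Lemmas 3.1 and 3.4 give
$$e_k-e_{k+1}\gtrsim\chi(z^k),\qquad e_k-e_{k+1}\gtrsim\sqrt{\chi(z^k)}\,\|d^k\|. \tag{3.11}$$
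By (3.8) and concavity, $\|d^k\|\lesssim e_k^{1-\theta}-e_{k+1}^{1-\theta}$.

Start at an index for which $\|z^k-\bar z\|$ and $e_k$ are small. Summing this bound shows inductively that all later iterates stay in the neighborhood, and that their total length is $O(e_k^{1-\theta})$. Thus $z^k\to\bar z$ and $\|z^k-\bar z\|\lesssim e_k^{1-\theta}$. The rates follow from $e_k-e_{k+1}\gtrsim e_k^{2\theta}$. ∎

## 4. Failure of Strong Convergence

We now show that neither (R2) nor (R1) can be removed. Auxiliary notation is local to this section. Consider $y^{(q)}=u$ with the constraint $y\ge0$, in two cases:

- **(a)** $q=3$ and $y$ is scalar. We observe $w=\dot y$.
- **(b)** $q=2$ and $y=(y_+,y_-)\in\mathbb R^2$. We observe $w=y_+-y_-$.

Case (b) is a planar double integrator in the corner formed by two keep-out half-planes. In both cases $w$ and $\dot w$ are linear functions of the state.

### 4.1. Two Chattering Extremals

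The extremal in case (a) is due to Robbins [18]. The one in case (b) is an analogue of Fuller's [11].

**Lemma 4.1.** In each case there are a matrix $R\succ0$, a vector $a$, a number $\gamma>1$, and a componentwise nonnegative function $Y\in C^{2q-2}(\mathbb R)$ such that:

1. $Y=0$ for $t\ge0$ and $Y(\gamma^2t)=\gamma^{4q}Y(t)$. For $t<0$, $Y$ is locally piecewise polynomial, and all its components are positive on some interval.
2. $\mu:=(-1)^qRY^{(2q)}+a$ is a nonnegative measure, and $Y\cdot\mu=0$.
3. The observation $w_Y$ of $Y$ has zeros in $t<0$, and all of them are simple.

*Proof.* We work in the reversed time $\sigma=-t>0$. In both constructions $Y^{(2q-1)}=O(\sigma)$, so no atom arises at the origin.

*Case (a).* Let $F(\vartheta)=\vartheta^2(1-\vartheta)^2(\vartheta^2+b\vartheta+c)$. On $[1,\gamma]$ set
$$Y(\sigma)=(\gamma-1)^6F\Big(\frac{\sigma-1}{\gamma-1}\Big),$$
and extend by $Y(\gamma\sigma)=\gamma^6Y(\sigma)$. This function is $C^4$ exactly when
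$$1+b+c=\gamma^4c,\qquad4+3b+2c=\gamma^3(b-2c),\qquad6+3b+c=\gamma^2(1-2b+c).$$
For $3\le\gamma\le4$, the first two equations give
$$c=\frac{\gamma^3+1}{\gamma^7-3\gamma^4-3\gamma^3+1}\in(0,1),\qquad b=\frac{4+2(\gamma^3+1)c}{\gamma^3-3}>0 .$$
In the third, the left side minus the right side exceeds $1$ at $\gamma=3$ and is below $-7$ at $\gamma=4$. So a solution exists, and it has $b<1$.

The jumps of $Y^{(5)}$ are positive multiples of $\gamma(b-2)-(b+4)<0$. Thus (2) holds with $R=1$ and $a=720$. At the knots $Y''>0$, and $(\log F)''<0$ on $(0,1)$. This proves (3).

*Case (b).* Let $F(t)=5+12t+6t^2+(1-5\epsilon)t^3-3\epsilon t^4$. We seek $l>0$, $\gamma>1$ and $\epsilon\in(0,1)$ with
$$(F,F',F'',F''')(l)=\big(2\gamma^4,\,-3\gamma^3,\,-6\gamma^2,\,(48\epsilon-6)\gamma\big). \tag{4.1}$$
The expression $\frac12(F'')^2-F'F'''-72\epsilon F$ vanishes identically, and it also vanishes on the right side of (4.1). So the first condition follows from the other three, which read
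$$\epsilon=\frac{1+\gamma}{12l+5+8\gamma}=\frac{2+l+\gamma^2}{6l^2+5l}=\frac{(l+2)^2+\gamma^3}{4l^3+5l^2}.$$
The first two fractions agree at the unique positive root $l(\gamma)$ of
$$6(\gamma-1)l^2-(12\gamma^2+3\gamma+24)l-(5+8\gamma)(2+\gamma^2)=0.$$
At $\gamma=4$ we have $l=(38+\sqrt{2776})/6$, and the first and third fractions are $0.0228\ldots$ and $0.0238\ldots$. At $\gamma=5$ we have $l=(113+\sqrt{25729})/16$, and they are $0.0239\ldots$ and $0.0228\ldots$. The intermediate value theorem gives a solution.

The concave function $F''$ changes sign once on $[0,l]$, from positive to negative. Since $F'(0)>0$, the function $F$ rises and then falls, and so is positive on $[0,l]$.

Let $b=(1+l)/(\gamma-1)$, so that $\gamma b=b+1+l$. Define
$$Y_+(\sigma)=\begin{cases}8\vartheta^3-3\vartheta^4,\quad\vartheta=\sigma-b,&\sigma\in[b,b+1],\\ F(\sigma-b-1),&\sigma\in[b+1,\gamma b],\\ \gamma^4(5\vartheta^3-3\vartheta^4),\quad\vartheta=b+1-\sigma/\gamma,&\sigma\in[\gamma b,\gamma(b+1)],\\ 0,&\sigma\in[\gamma(b+1),\gamma^2b].\end{cases}$$
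Extend by $Y_+(\gamma^2\sigma)=\gamma^8Y_+(\sigma)$, and put $Y_-(\sigma)=\gamma^{-4}Y_+(\gamma\sigma)$. By (4.1), $Y\in C^2$.

Give $\mu_\pm$ density $72$ where $Y_\pm=0$. Add atoms $48$ at $b$ and $30\gamma$ at $\gamma(b+1)$ to $\mu_+$. Add atoms $30$ at $b+1$ and $48\gamma$ at $\gamma b$ to $\mu_-$. Extend the atoms by scaling. Direct differentiation gives
$$Y_\pm^{(4)}=-72+\mu_\pm+(1-\epsilon)\mu_\mp .$$
This is (2), with
$$R^{-1}=\begin{pmatrix}1&1-\epsilon\\1-\epsilon&1\end{pmatrix},\qquad a=72R\begin{pmatrix}1\\1\end{pmatrix}.$$
Finally, $w_Y$ increases from $-2$ to $5$ with positive derivative on $[b,b+1]$. It is positive on $[b+1,\gamma b]$, and $w_Y(\gamma\sigma)=-\gamma^4w_Y(\sigma)$. This proves (3). ∎

Returning to the time $t$, put
$$e(\sigma)=\big(w_Y(-\sigma),\ \sigma\dot w_Y(-\sigma)\big),\qquad n(\sigma)=e(\sigma)/|e(\sigma)|.$$
By scaling and (3), $e$ is Lipschitz on $[0,1]$ and $|e(\sigma)|\gtrsim\sigma^5$. The direction $n$ is continuous and periodic in $\log\sigma$. It covers the unit circle, because successive simple zeros of $w_Y$ have slopes of opposite sign.

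### 4.2. A Spiral Valley

**Theorem 4.2 (Sharpness).** In each of the cases (a) and (b), there is an instance of Problem 2.1 that satisfies Assumption 2.2 and has linear dynamics, polynomial cost, and $y\ge0$ as its only state constraint. It has a circle $\mathcal C$ of qualified local minimizers, along which the control constraints are inactive, with the following property.

For every sufficiently large $\lambda$ and all values of the other parameters, there is a nonempty open subset of $\mathcal D$ from which Algorithm 2.1 generates a bounded sequence whose set of limit points is $\mathcal C$. In particular, $|J(z)-J(\bar z)|^\theta\lesssim\sqrt{\chi(z)}$ fails at every $\bar z\in\mathcal C$ for every $\theta<1$.

*Proof.* *Step 1: the problem.* Choose $t_0<t_1<0$ in an open interval on which $Y$ is polynomial with positive components. The time interval is $[t_0,1]$, of length $T$, with waypoints $t_1,0,1$. The initial state of $y$ is that of $Y$, and the final state is free.

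For small $\sigma$, let $y_\sigma(t)=Y(t-\sigma)+h_\sigma(t)$. Here $h_\sigma=0$ for $t\ge t_1$. On $[t_0,t_1]$ it is the Hermite polynomial of degree at most $2q-1$ that restores the initial state and has zero $(q-1)$-jet at $t_1$. Then $y_\sigma\ge0$, and $h_\sigma$ is polynomial in $\sigma$.

Put $u_\sigma=y_\sigma^{(q)}$, let $\mu_\sigma$ be the translate of $\mu$ by $\sigma$, and let $\Xi(y)$ be the $(q-1)$-jet of $y$ at $t_1$. Integration by parts and Lemma 4.1(2) give
$$\int\big(\tfrac12u^TRu+a\cdot y\big)dt+c(\sigma)\cdot\Xi(y)-V(\sigma)=\tfrac12\int(u-u_\sigma)^TR(u-u_\sigma)\,dt+\int y\cdot d\mu_\sigma . \tag{4.2}$$
The polynomial $c$ collects the boundary terms of $h_\sigma$ at $t_1$. The function $V$ is the value of the first two terms at $y_\sigma$. It too is polynomial for small $\sigma$, because translation changes the integral over $[t_1,1]$ only through its lower endpoint.

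Add a planar state with dynamics $\dot\xi=v$ and $\xi(t_0)=0$. From now on $\xi$ denotes its final value. Set
$$\sigma=|\xi|^2-1,\qquad E=\big(w(0),\sigma\dot w(0)\big),\qquad D=\det(\xi,E).$$
The cost is the left side of (4.2) plus
$$\tfrac12\int|v|^2dt-\frac{|\xi|^2}{2T}+D^2+\sigma^{14},$$
and $U$ is a large ball centered at the origin. At feasible points with small $\sigma$,
$$J=Q+D^2+\sigma^{14},$$
where $Q\ge0$ is the right side of (4.2) plus $\frac12\int|v-\xi/T|^2$.

Let $\mathcal C$ consist of the feasible points with $y=Y$, $v\equiv\xi/T$ and $|\xi|=1$. They are local minimizers. They are qualified, because adding a small positive multiple of $(t-t_0)^q$ to each component of $y$ gives a strictly feasible point.

For large $\lambda$, Lemma 3.4 holds uniformly on a small open neighborhood $\mathcal N$ of $\mathcal C$. Put $G=J-\sigma^{14}$. Part (1) of that lemma and Lipschitz continuity give
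$$Q(\hat z)+D(\hat z)^2+\tfrac12P(z)\le G(z)\lesssim Q(\hat z)+D(\hat z)^2+P(z). \tag{4.3}$$
In particular, $J\ge\sigma^{14}\ge0$ on $\mathcal N$. For small $J_0>0$ define
$$\mathcal V=\{z\in\mathcal N:\ \sigma>0,\ J<3\sigma^{14},\ J<J_0\}.$$
By (4.3), this open set shrinks toward $\mathcal C$ as $J_0\to0$. For small $\sigma>0$ it contains the two feasible curves
$$y=y_\sigma,\qquad v\equiv\xi/T,\qquad\xi=\pm\sqrt{1+\sigma}\,n(\sigma). \tag{4.4}$$
These are exactly the points with $\sigma>0$ and $G=0$.

*Step 2: the valley has steep sides.* Let $z\in\overline{\mathcal V}$ with $\sigma>0$. By (4.3), $P(z)$, $Q(\hat z)$ and $D(\hat z)^2$ are $O(\sigma^{14})$. Hence $E=e(\sigma)+O(\sigma^7)$ at both $z$ and $\hat z$, and at both points
$$\det(\xi,n(\sigma))=O(\sigma^2),\qquad|\xi\cdot E|\gtrsim\sigma^5. \tag{4.5}$$
We claim that
$$\chi(z)\gtrsim\sigma^{10}G(z). \tag{4.6}$$
By (2.2), (2.3) and Lemma 3.4, there is $K$ such that every feasible $z'$ satisfies
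$$J(\hat z)-J(z')-K\|z'-\hat z\|^2\lesssim\chi(z).$$
We use two competitors, with $Q,D,E,\xi$ evaluated at $\hat z$.

First, rotate the planar state and $v$ through an angle $\vartheta$. This leaves $Q,\sigma,E$ unchanged and replaces $D$ by $D\cos\vartheta-(\xi\cdot E)\sin\vartheta$. Taking $\vartheta$ to be a small multiple of $D\,(\xi\cdot E)$ gives $\sigma^{10}D^2\lesssim\chi(z)$.

Second, move a fraction $\vartheta$ of the way to the feasible point with the same $\xi$ and $Q=0$. That point is at distance $O(\sqrt Q)$. Along the segment, $Q$ is convex and $D$ is affine. So the left side above is at least
$$\vartheta Q-O(\vartheta|D|\sqrt Q)-O(\vartheta^2Q).$$
A small fixed $\vartheta$ gives $Q\lesssim\chi(z)+D^2$. Together with $P\lesssim\chi$ and (4.3), these bounds prove (4.6).

A stationary point in $\overline{\mathcal V}$ with $\sigma>0$ would therefore lie on (4.4). Those curves are locally Lipschitz in $\sigma$, and $J=\sigma^{14}$ has nonzero derivative along them. By (2.2), no such stationary point exists.

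*Step 3: the iterates stay in the valley.* Let $z\in\mathcal V$ be an iterate, with accepted step $d$. By Lemma 3.4(3), for a small fixed $\vartheta$ we have $z+\vartheta d\in\mathcal N$ and
$$0\le J(z+\vartheta d)\le J(z)-\vartheta\Delta L+O(\vartheta^2\|d\|^2)\le J(z)-\tfrac\vartheta2\Delta L .$$
Hence $\|d\|\lesssim\sqrt{J(z)}\lesssim\sigma^7$. The next iterate $z'$ lies in $\mathcal N$, and $\sigma'=\sigma(1+O(\sigma^6))$.

If $J(z)<2\sigma^{14}$, then $J(z')<3\sigma'^{14}$ follows at once. Otherwise $G(z)\ge\sigma^{14}$. Lemmas 3.1 and 3.4, as in (3.11), together with (4.6), then give
$$J(z)-J(z')\gtrsim\sigma^{12}\|d\|,\qquad\text{whereas}\qquad|\sigma'^{14}-\sigma^{14}|\lesssim\sigma^{13}\|d\| .$$
For small $J_0$, the quantity $J-3\sigma^{14}$ therefore does not increase. In both cases $z'\in\mathcal V$.

*Step 4: the limit set.* By Steps 2 and 3, a run started in $\mathcal V$ is infinite and bounded. By Theorem 3.2 and Step 2, its limit points have $\sigma=0$ and $J=0$, so they lie on $\mathcal C$. Thus $\sigma_k\to0$ and $\sigma_{k+1}/\sigma_k\to1$.

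Since $n$ is periodic in $\log\sigma$, the sequence $n(\sigma_k)$ accumulates at every point of the unit circle, and its increments tend to zero. By (4.5), $\xi^k=\pm n(\sigma_k)+o(1)$. The sign is eventually constant, because the steps tend to zero. Every point of $\mathcal C$ is therefore a limit point.

If the inequality in the statement held at one of them, the proof of Theorem 3.11 would force convergence, which is a contradiction. ∎

## 5. Conclusion

For analytic control-affine problems with a strongly convex control cost, the KL property assumed in [15] holds in function space at regular extremals, and it yields strong convergence of SCvx. Regularity allows one active state constraint at a time, of order at most two, together with switching control constraints. A third-order constraint, or a corner between two second-order constraints, can destroy both the inequality and convergence.

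Any fixed polynomial discretization of the counterexamples is semialgebraic and so has the KL property. The obstruction is therefore invisible to an analysis carried out on one mesh.

The results concern the continuous-time iteration. Feasibility of one limit point remains a hypothesis, and the proof gives no explicit value of $\theta$. Simultaneous contacts involving first-order constraints are not settled here.
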